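# Huber-Trained Diffusion Forecasters Generate Half of the Extreme Events

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion forecasters are analysed under the squared denoising loss, but they are often trained with the Huber or absolute loss. We determine what this substitution does to the tails of the forecast. For heavy-tailed targets in any dimension, a DDPM with the population-optimal Huber denoiser generates extreme events with asymptotically **one half** of their true probability. The constant does not depend on the Huber threshold, the tail index or the direction of the event. More generally, we compute the tail ratio in closed form for losses between the absolute and the squared loss, at every level $\eta$ of sampler noise. For the Huber loss the ratio is $\eta^2/(1+\eta^2)$, and it is zero for DDIM. The result holds for samplers with polylogarithmically many steps. We also prove nonasymptotic bounds for rare one-tick price moves, and show that autoregressive rollout can amplify the factor of two without bound.

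## 1 Introduction

A probabilistic forecast of a limit order book (LOB) is valuable largely for what it says about unlikely outcomes. Value-at-risk (VaR) and the conditional value-at-risk (CVaR) of an execution strategy both depend on the tail of the predictive law, and financial returns have heavy tails (Cont, 2001).

Chen, Liu, Xu and Yang (2026) propose LOBGrad, a recurrently conditioned denoising diffusion model (DDPM; Ho et al., 2020) based on TimeGrad (Rasul et al., 2021). Their theory bounds the excess *squared* noise-prediction risk, while their model is trained with the *Huber* loss. Substitutions of this kind are common, and they change the object being learned. The optimal denoiser is no longer a posterior mean, so it no longer gives the score. This raises a question that comes before any rate of convergence: if training succeeds perfectly, what does the model generate?

We answer it for extreme events, and make three contributions. (1) We find the exact ratio of generated to true tail probabilities, as a function of the loss and the sampler. It equals $1/2$ for a Huber-trained DDPM, and more data, larger networks or finer steps do not remove it. (2) We deduce that the model's extreme VaR is exceeded twice as often as it predicts. (3) For bounded data we prove nonasymptotic bounds. We then exhibit a contractive recurrent process whose rollouts lose an arbitrarily large share of the price moves.

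The factor $1/2$ has a simple origin. An extreme sample is created in one short episode, during which the posterior switches from "ordinary" to "extreme". A median-like denoiser ignores the extreme explanation until its posterior odds reach one. Up to that moment the odds are a martingale, so an event of prior probability $p$ gets there with probability about $p$. The two explanations are then symmetric, and each wins half of the time. The work lies in proving this for a continuum of scales and directions, with errors small relative to $p$.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2 Related Work

**Robust losses for diffusion models.** WaveGrad (N. Chen et al., 2021) is trained with the absolute loss, and Saharia et al. (2022) observe that this loss lowers sample diversity. Khrapov et al. (2024) and Moradi and Paynabar (2025) use losses of Huber (1964) type to resist contaminated data. Li and Dong (2026) derive bounded-influence objectives from divergences. It is classical that essentially only Bregman losses elicit conditional means (Banerjee et al., 2005), so some bias is to be expected. To our knowledge, its effect on the generated tails had not been determined.

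**Theory for diffusion models.** Sampling guarantees such as those of S. Chen et al. (2023) are informative when the score error is small, which a Huber denoiser need not achieve. Work on heavy-tailed targets studies score estimation (Yu and Yu, 2026), the choice of noise (Pandey et al., 2024; Hammani and Boyer, 2026) and post-training corrections (Cherkaoui et al., 2026). The effect found here comes from the loss alone. The choice between two modes has been analysed for score-driven dynamics by Biroli et al. (2024) and Ashiq et al. (2026). Our proofs use the scale-function method for one-dimensional diffusions (Karlin and Taylor, 1981) and the time change of stochastic localization (Eldan, 2013; Montanari, 2023).

## 3 Methodology

### 3.1 Noising and training loss

Fix an observed history, and let $\mu$ be the conditional law of the next snapshot $X\in\mathbb R^d$. A DDPM corrupts $X$ to $\sqrt{\bar\alpha}X+\sqrt{1-\bar\alpha}\,\varepsilon$ with $\varepsilon\sim\mathcal N(0,I)$. We index the noise level by $t=\log(\bar\alpha/(1-\bar\alpha))$ and divide by $\sqrt{1-\bar\alpha}$. The network input becomes
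$$Z=S+\varepsilon,\qquad S=\lambda_tX,\qquad \lambda_t=e^{t/2}.$$
Write $\mathbb E_{t,z}$ for expectation given $Z=z$. The posterior is proportional to $e^{\langle z,s\rangle-|s|^2/2}\mu(dx)$, where $s=\lambda_tx$ throughout.

Partition the coordinates into blocks, and charge a residual $e$ the loss
$$\mathcal L(e)=\sum_j\rho(|e_j|),\qquad \rho(r)=\int_0^r\psi .$$
Singleton blocks give a coordinatewise loss, and a single block gives a radial one. The noise predictor that minimizes the population risk is $z-\theta(t,z)$, where
$$\theta(t,z)\in\operatorname*{argmin}_{y}\ \mathbb E_{t,z}\,\mathcal L(S-y).\tag{1}$$
Any measurable choice of minimizer is allowed.

### 3.2 Inference

Take a grid from $t_0$ to a fixed terminal level $\bar t$, with mesh $\Delta$. Let $\underline t$ be the last grid point not exceeding $t$. Put $\hat x_t=\theta(\underline t,Z_{\underline t})/\lambda_{\underline t}$ and $\vartheta_t=\lambda_t\hat x_t$. For $\eta\ge0$ and $\kappa=(1+\eta^2)/2$, the sampler is
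$$dZ_t=\Big(\kappa\vartheta_t-\frac{\eta^2}2Z_t\Big)dt+\eta\,dB_t,\qquad Z_{t_0}\sim\mathcal N(0,I),\qquad \widehat Y=Z_{\bar t}/\lambda_{\bar t}.\tag{2}$$
Between consecutive grid points $t<t'$, this is exactly the update
$$Z_{t'}=\lambda_{t'}\hat x_t+e^{-\eta^2(t'-t)/2}(Z_t-\lambda_t\hat x_t)+\sqrt{1-e^{-\eta^2(t'-t)}}\;\xi,\qquad \xi\sim\mathcal N(0,I).$$
The case $\eta=0$ is DDIM (Song et al., 2021). The case $\eta=1$ is DDPM with the posterior variance $\tilde\beta_k$. LOBGrad uses the variance $\beta_k$, which has the same small-step limit. We also allow $\Delta=0$, meaning $\underline t=t$ and any solution of (2).

## 4 Theoretical Guarantees

**Notation.** The norm $|\cdot|$ is Euclidean, and $\bar F(a)=\mathbb P(|X|>a)$. A function $f$ is regularly varying with index $q$ if $f(ur)/f(r)\to u^q$ as $r\to\infty$, for every $u>0$. A *box* is a product of closed intervals, possibly unbounded.

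**Assumption 4.1.**

1. The function $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing, concave and regularly varying with index $q\in[0,1]$.
2. The tail $\bar F$ is regularly varying with index $-\alpha<0$.
3. The law $\mu$ is supported in a box $\mathcal C\ni0$. For some $r_0,b_0>0$, we have $\mathbb P(|X-x|\le r_0)\ge(2+|x|)^{-b_0}$ for all $x\in\mathcal C$.

**Remark 4.2.** The Huber loss, $\psi(r)=\min(r,\delta)$, has $q=0$. So do the absolute, pseudo-Huber and log-cosh losses. The loss $|e|^{1+q}$ has index $q$. Condition 3 excludes large holes in the target, and no density is required. Student-$t$ laws qualify. So do tick-valued returns with power-law probabilities, together with arbitrarily dependent bounded queue features.

Define $c(q,0)=0$ for $q<1$, and for $\eta>0$ define
$$c(q,\eta)=\frac{\eta^2}{1+\eta^2}\cdot\frac{\Gamma(1+q+q/\eta^2)}{\Gamma(1+q)\,\Gamma(1+q/\eta^2)}.$$

**Theorem 4.3 (Tail law).** *Suppose Assumption 4.1 holds, with $q<1$ if $\eta=0$. Let $g$ be bounded, Lipschitz and zero near the origin. As $a\to\infty$,*
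$$\mathbb E\,g(\widehat Y/a)=c(q,\eta)\,\mathbb E\,g(X/a)+o(\bar F(a)),$$
*uniformly over grids with $\lambda_{t_0}\le a^{-2}$ and $\Delta\le(\log a)^{-3}$. In particular,*
$$\frac{\mathbb P(|\widehat Y|>a)}{\mathbb P(|X|>a)}\longrightarrow c(q,\eta).$$

**Remark 4.4.** The grid conditions can be met with $O(\log^4a)$ steps. Some values of the ratio are:

| Loss | DDIM | DDPM | General $\eta>0$ |
|---|---|---|---|
| Huber, pseudo-Huber, absolute | $0$ | $1/2$ | $\eta^2/(1+\eta^2)$ |
| Power $3/2$ | $0$ | $2/\pi$ | $c(1/2,\eta)$ |
| Squared | not covered | $1$ | $1$ |

For $\eta>0$ the ratio is strictly increasing in $q$, by (11) below. The tails are therefore correct if and only if $q=1$. For a model already trained with the Huber loss, extra sampler noise is a partial remedy: $\eta=3$ gives $9/10$.

**Corollary 4.5 (Risk measures).** *Let $\eta>0$ and $c=c(q,\eta)$. Let $\nu$ be any weak limit of the law of $\widehat Y$ as $t_0\to-\infty$ and $\Delta\to0$. Let $\varphi$ be the norm, or a linear functional such that $\mathbb P(\varphi(X)>a)/\bar F(a)$ has a positive limit. As $u\downarrow0$:*

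1. *The level-$(1-u)$ VaR of $\varphi$ under $\nu$ is asymptotic to $c^{1/\alpha}$ times the true VaR. The same holds for CVaR if $\alpha>1$.*
2. *The true probability of exceeding the model's VaR is asymptotic to $u/c$.*

For a Huber-trained DDPM and $\alpha=3$, both risk measures are too small by about 21%.

Clipping the data does not remove the bias. Consider a price that moves by one tick with probability $p<1/2$ and otherwise stays put, so that $\mu=(1-p)\delta_0+p\delta_1$. Take the DDPM in continuous time, run from infinite noise to zero noise. Use the Huber loss with threshold $\delta$, where $\delta=0$ denotes the absolute loss.

**Proposition 4.6 (Rare ticks).** *Let $r=p/(1-p)$. The output lies in $\{0,1\}$, and the probability $\hat p$ of a move satisfies $r/2\le\hat p<p$. If $\delta=0$, then $\hat p=r/2$. If $\log(1/r)>4\delta^2$, then*
$$\hat p\le\frac r2\cdot\frac{1+\sqrt r}{1-2\delta/\sqrt{\log(1/r)}}.$$

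The lower bound also limits what robust training achieves here. If the rare atom is contamination, more than half of it survives.

**Corollary 4.7 (Rollouts).** *Fix $\delta\ge0$ and $\epsilon>0$. There is a stationary binary series, driven by a scalar contractive hidden state, with the following property. Given the exact state, the sampler of Proposition 4.6 gets every one-step probability right within a factor of two. Yet the long-run expected frequency of moves in its rollouts is less than $\epsilon$ times the true frequency.*

The example is a nearly critical self-exciting process, a regime reported for price changes by Hardiman et al. (2013).

**Remark 4.8 (Proof outline).** Until an extreme explanation becomes plausible, every sampler tracks the same Ornstein–Uhlenbeck (OU) process. The posterior log-odds then behave briefly like a one-dimensional diffusion, whose escape probability depends on the loss. After an escape, the sample keeps its location. We never compute where or how often these episodes begin. That law is shared with the exact score-based sampler, so it cancels when the two are compared.

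## 5 Proofs

Constants $C,c>0$ may depend on $\mu,\mathcal L,\eta,\bar t$ and may change between lines. Potter's bounds, Karamata's theorem and the inversion of regularly varying functions are in Bingham et al. (1987, §1.5). Let $\varsigma(\ell)=1/(1+e^{-\ell})$. Put $m_q(\ell)=\varsigma(\ell/q)$ for $q>0$, and $m_0(\ell)=\mathbf 1\{\ell>0\}$.

### 5.1 The denoiser

**Lemma 5.1.** *Let $S$ be square integrable, and let $\theta$ minimize $y\mapsto\mathbb E\mathcal L(S-y)$.*

*(a) For every $y$, $|\theta-y|\le14\,\mathbb E|S-y|$. If $S$ lies in a box, so does $\theta$.*

*(b) Suppose $D\to\infty$ and the law of $S/D$ converges in the Wasserstein distance $W_1$ to $(1-\varsigma(\ell))\delta_0+\varsigma(\ell)\delta_e$, with $\ell\ne0$. Then $\theta/D\to m_q(\ell)e$.*

*(c) Let $q<1$. Suppose $S$ has law $(1-w)\pi_0+w\pi_1$, with $\mathbb E_{\pi_0}|S|\le r$ and $\mathbb E_{\pi_1}|S|\le D$. Then $|\theta|\le Cr+o(wD)$ as $w\to0$ and $D\to\infty$.*

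*Proof.* The problem separates over blocks, and the vector $(\mathbb E|S_j|)_j$ has norm at most $\mathbb E|S|$. It therefore suffices to treat one block. Concavity gives $\psi(ur)\le\max(1,u)\psi(r)$.

(a) Take $y=0$ and $u=|\theta|>0$. Let $G(s)$ be the one-sided derivative of $\rho(|s-\theta|)$ as $\theta$ moves toward the origin at unit speed. Optimality gives $\mathbb EG(S)\ge0$.

If $|s|\le u/2$, the angle between $\theta-s$ and $\theta$ is at most $30^\circ$, so $G(s)\le-\psi(u/2)/2$. Otherwise $G(s)\le\psi(3|s|)\le6\psi(u/2)|s|/u$. In both cases
$$G(s)\le\psi(u/2)\big(-\tfrac12+7|s|/u\big),\tag{3}$$
which proves the bound. For the second claim, projecting an outside point onto a box strictly decreases its distance to every point of the box.

(b) The function $\rho(Dr)/(D\psi(D))$ has derivative at most $\max(1,r)$, and it converges locally uniformly to $r^{1+q}/(1+q)$. Subtract from each rescaled objective its value at $0$. The integrands then grow at most linearly, uniformly in $D$, so the objectives converge pointwise. Up to constants, the limit is
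$$(1-\varsigma(\ell))|y|^{1+q}+\varsigma(\ell)|e-y|^{1+q},$$
whose unique minimizer is $m_q(\ell)e$. Convexity gives convergence of the minimizers.

(c) Suppose $u=|\theta|>\max(28r,2\epsilon wD)$ for a fixed $\epsilon>0$. By (a), $u\le28wD\le D$. Use (3) under $\pi_0$. Under $\pi_1$, use $G(s)\le\psi(u+|s|)$ and Jensen's inequality. This gives
$$\psi(\epsilon wD)\le\psi(u/2)\le8w\psi(2D).$$
Fix $q'\in(q,1)$. If $\epsilon wD\ge1$, Potter's bound yields $1\le Cw^{1-q'}\epsilon^{-q'}$. Otherwise $\psi(\epsilon wD)\ge\epsilon wD\,\psi(1)$, which yields $\epsilon\le CD^{q'-1}$. Both inequalities fail in the limit. ∎

### 5.2 The posterior

From now on $a$ is large. Set
$$p=\bar F(a),\quad L=\log(1/p)\sim\alpha\log a,\quad M=L^{0.01},\quad J=L^{0.1},\quad N(z)=|z|^2/2.$$
Define $t_e$ and $t_*$ by $\lambda_{t_e}=a^{-2}$ and $\lambda_{t_*}=L/a$. Then $t_0\le t_e$ and $\bar t-t_e=O(L)$. An event is *negligible* if its probability is $o(p)$.

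Call $x$ *far* if $|x|>a/L^2$, and *near* otherwise. Let $\mu^{\rm far}$ be $\mu$ conditioned on the far set, and define
$$\ell(t,z)=\log\int_{\rm far}e^{\langle z,s\rangle-|s|^2/2}\mu(dx),\qquad U(t,z)=-\log\int e^{-|s-z|^2/2}\mu^{\rm far}(dx)\ge0.$$
Potter's bound gives $p\le\mu(\mathrm{far})\le pL^C$, so
$$0\le\ell-(N-L-U)\le C\log L.\tag{4}$$
The Gibbs variational principle says that
$$U(t,z)=\min_\pi\Big\{\mathrm{KL}(\pi\|\mu^{\rm far})+\tfrac12\mathbb E_\pi|\lambda_tX-z|^2\Big\},\tag{5}$$
with the minimum attained at the posterior conditioned on the far set. Dropping the KL term, and differentiating $U$ under the integral, gives
$$\mathbb E^{\rm far}_{t,z}|S-z|^2\le2U,\qquad|\nabla_zU|\le\sqrt{2U},\qquad|\partial_tU|\le U+|z|\sqrt U.\tag{6}$$

Suppose $\lambda_t\le L^{1.1}/a$ and $|z|\le L^{0.6}$. Near points then have $|s|+|z||s|=o(1)$. Since $|X|$ has a finite moment of some positive order, $\lambda_t\mathbb E[|X|;\mathrm{near}]\le p^c$. Hence
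$$\mathbb P_{t,z}(\mathrm{far})=\varsigma\big(\ell+O(p^c)\big),\qquad\mathbb E^{\rm near}_{t,z}|S|\le p^c.\tag{7}$$
If also $N(z)\le L+2M$, then (4), (6), (7) and Lemma 5.1(a) give two implications:
$$\ell\le-M+1\ \Longrightarrow\ |\theta|\le C\sqrt L\,e^{-M},\tag{8}$$
$$\ell\ge-M\ \Longrightarrow\ U\le4M,\quad|\nabla_z\ell|\le C\sqrt L,\quad|\partial_t\ell|\le C\sqrt{ML}.\tag{9}$$
For (8), note that $\mathbb E_{t,z}|S|\le p^c+2e^\ell(|z|+\sqrt{2U})$ and $U\le3M+|\ell|$.

### 5.3 Early and late parts of the path

Let $\Xi$ solve (2) with $\vartheta=0$, using the same initial value and Brownian motion. It is a stationary OU process, and is constant if $\eta=0$. Its generator maps $e^{bN}$ to
$$\tfrac12\eta^2b\,\big(d-2(1-b)N\big)e^{bN}.$$
Taking $b=1-1/n$ and using the maximal inequality for supermartingales gives, for $n\ge2$,
$$\mathbb P\Big(\sup_{[t,t+1]}N(\Xi)\ge n\Big)\le Cn^{d/2}e^{-n}.\tag{10}$$

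Let $\zeta$ be the first time at which one of the following conditions fails, with $\zeta=\infty$ if none does.

- (G1) $N(\Xi_t)\le0.6\,\alpha\log(1/\lambda_t)$ for $t\le t_e$.
- (G2) $N(\Xi_t)\le L+M$ for $t_e\le t\le\bar t$.
- (G3) $|B_t-B_{t'}|\le L^{-3/4}$ for $t,t'\in[t_e-1,\bar t]$ with $|t-t'|\le(\log a)^{-3}$.

Apply (10) on unit intervals for the first two conditions, and Gaussian tails for the third. The failure probabilities are at most $p^{1.2+o(1)}$, $L^Cpe^{-M}$ and $L^Ce^{-cL^{3/2}}$. So $\{\zeta<\infty\}$ is negligible.

Define
$$\tau=\inf\{t\ge t_e:\ell(t,\Xi_t)\ge-M\}.$$
The law of $(\tau,\Xi_\tau)$ does not depend on the loss or on the grid. By (4), $N(\Xi_\tau)\ge L-2M$. Hence (10) gives $\mathbb P(\tau\le t_*)\le pe^{3M}$. An event of conditional probability at most $e^{-4M}$ after $\tau\le t_*$ is therefore negligible.

**Lemma 5.2.** *Before $\zeta$, we have $|Z_t-\Xi_t|\le p^c$ for $t\le t_e$, and $|Z_t-\Xi_t|\le e^{-M/2}$ for $t_e\le t\le\tau\wedge t_*$. Also $\tau>t_e$ on $\{\zeta>t_e\}$.*

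*Proof.* Variation of constants gives $|Z_t-\Xi_t|\le\kappa\int_{t_0}^t|\vartheta|$.

Let $t\le t_e$ and $|z-\Xi_t|\le1$. Split the posterior integrals at $|x|=\lambda_t^{-3/4}$. The normalizing integral is at least $1/2$, so (G1) gives
$$\mathbb E_{t,z}|S|\le C\lambda_t^{1/4}+C\bar F(\lambda_t^{-3/4})(1+|z|)e^{N(z)}\le\lambda_t^c.$$
Lemma 5.1(a) and integration show that $|Z_t-\Xi_t|$ never reaches $1$ and is at most $C\lambda_t^c$. The same split gives $e^{\ell(t_e,\Xi_{t_e})}\le2\mu(\mathrm{far})+p^c<e^{-M}$.

Between $t_e$ and $\tau\wedge t_*$, suppose that $|Z-\Xi|\le e^{-M/2}$ so far. Then (9) gives $\ell(t,Z_t)\le-M+1$, and (8) gives $|\vartheta|\le C\sqrt Le^{-M}$. Thus $|Z-\Xi|\le p^c+CL^{3/2}e^{-M}<e^{-M/2}$, so the bound persists. ∎

**Lemma 5.3.** *On $\{\zeta=\infty\}$, we have $|\widehat Y-Z_t/\lambda_t|\le C\sqrt L/\lambda_t$ for all $t\in[t_e,\bar t]$.*

*Proof.* Put $\bar X=(Z-\Xi)/\lambda$. Then $\bar X'=\kappa(\hat x-\bar X)$ and $\bar X_{t_0}=0$. Lemma 5.1(a) gives $\hat x\in\mathcal C$, so $\bar X\in\mathcal C$ by convexity. Apply the first bound in (6) with $\mu$ in place of $\mu^{\rm far}$, and use condition 3:
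$$\mathbb E_{t,Z_t}|S-Z_t|^2\le(|\Xi_t|+\lambda_tr_0)^2+2b_0\log(2+|\bar X_t|).$$
While $|\bar X|\le a^3$, Lemma 5.1(a) gives $|\hat x_t-\bar X_t|\le C\sqrt L/\lambda_t$ at grid times. This persists between grid times, because $\bar X$ moves toward $\hat x$.

Since $|\bar X_{t_e}|\le a^2$ and $\int_t^\infty\lambda^{-1}=2/\lambda_t$, the level $a^3$ is never reached. Integrating $\bar X'$ and using (G2) proves the claim. ∎

### 5.4 The escape

Let $\eta>0$, and define
$$I_q=\int_{\mathbb R}\exp\Big(\ell-(1+\eta^{-2})\int_{-\infty}^\ell m_q\Big)d\ell.\tag{11}$$
For $q>0$ the inner integral is $q\log(1+e^{\ell/q})$, and for $q=0$ it is $\max(\ell,0)$. It is strictly increasing in $q$. Substituting $y=e^{\ell/q}$ expresses $I_q$ through the Beta function as $q\,\mathrm B(q,q/\eta^2)$. Directly, $I_0=1+\eta^2$. Hence $I_1=\eta^2$ and $I_1/I_q=c(q,\eta)$.

**Proposition 5.4.** *Let $v=\Xi_\tau/\lambda_\tau$. There is an event $\mathcal E\subset\{\tau\le t_*\}$ with the following properties.*

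*(i) Uniformly over Borel functions $f:\mathbb R^d\to[0,1]$,*
$$\mathbb E[f(v);\mathcal E]=(1+o(1))\,I_q^{-1}e^{-M}\,\mathbb E[f(v);\tau\le t_*]+o(p).$$

*(ii) Outside a negligible event, $|\widehat Y|=o(a)$ on $\mathcal E^c$.*

*(iii) Outside a negligible event, $|\widehat Y-v|\le o(1)|v|$ on $\mathcal E$.*

*All the $o(\cdot)$ terms are deterministic.*

*Proof.* Work on $\{\tau\le t_*,\ \tau<\zeta\}$, conditionally on the past at time $\tau$. Put $z_0=\Xi_\tau$ and $D=|z_0|$. Then
$$\ell(\tau,z_0)=-M,\qquad L-2M\le N(z_0)\le L+M,\qquad U(\tau,z_0)\le3M.$$

*Step 1: the posterior is close to two atoms.* Consider the window
$$\mathcal W=\{(t,z):|t-\tau|\le2L^{-0.8},\ |z-z_0|\le2L^{-1/4}\}.$$
By (6), $U\le4M$ on $\mathcal W$, and $U$ varies there by $O(L^{-0.2})$. Consequently, on $\mathcal W$,
$$\ell(t,z)=\Lambda(z)+O(L^{-0.2}),\qquad\Lambda(z)=-M+\langle z_0,z-z_0\rangle .\tag{12}$$
By (6), (7) and Lemma 5.1(a), also $|\theta|\le C\sqrt L$ there.

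Write $\Lambda_t=\Lambda(Z_t)$. Lemma 5.2 gives $\Lambda_\tau=-M+o(1)$. Let $\tau'$ be the first time after $\tau$ at which one of the following occurs:
$$|\Lambda_t|=J,\qquad t=\tau+L^{-0.8},\qquad|Z_t-z_0|=L^{-1/4},\qquad t=\zeta.$$
Let $\mathcal E$ be the event, within $\{\tau\le t_*,\ \tau<\zeta\}$, that $\Lambda_{\tau'}=J$.

For $t\in[\tau,\tau']$, the drift bound and (G3) give $|Z_t-Z_{\underline t}|\le CL^{-3/4}$. If $\underline t<\tau$, the drift bound comes from the proof of Lemma 5.2. So $(\underline t,Z_{\underline t})\in\mathcal W$ and $\Lambda(Z_{\underline t})=\Lambda_t+O(L^{-1/4})$. By (6), (7) and (12), the posterior law of $S/D$ at this grid point is within $W_1$-distance $CL^{-0.2}$ of
$$(1-\varsigma(\Lambda_t))\,\delta_0+\varsigma(\Lambda_t)\,\delta_{z_0/D}.$$

Now consider the error $|\vartheta_t-m_q(\Lambda_t)z_0|/D$. Lemma 5.1(a), applied with $y=0$ and $y=z_0$, bounds it by $C(e^{-|\Lambda_t|}+L^{-0.2})$. By Lemma 5.1(b) and a subsequence argument, it tends to zero uniformly for $\Lambda_t$ in compact subsets of $\mathbb R\setminus\{0\}$. Also $\langle z_0,Z_t\rangle=D^2(1+O(J/L))$.

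Since $JL^{-0.2}\to0$, there is therefore a deterministic Borel function $\omega=\omega_a$ with
$$0\le\omega(\ell)\le C(e^{-|\ell|}+L^{-0.2}),\qquad\int_{-J}^J\omega\to0,$$
such that on $[\tau,\tau']$
$$d\Lambda_t=D^2\Big(\kappa\,m_q(\Lambda_t)-\frac{\eta^2}2+r_t\Big)dt+\eta D\,d\beta_t,\qquad|r_t|\le\omega(\Lambda_t).\tag{13}$$
Here $\beta$ is a scalar Brownian motion. Itô's formula applies to $C^1$ functions of $\Lambda$ with locally Lipschitz derivative, because the noise is nondegenerate.

*Step 2: the exit is through $\pm J$.* The bracket in (13) is bounded. For $|\Lambda_t|$ above a constant $\ell_1$, it has the sign of $\Lambda_t$ and modulus at least $\min(1,\eta^2)/4$.

Let $\phi$ be the even function with $\phi(0)=0$ and $\phi'(x)=C_1(e^{C_1\min(x,\ell_1)}-1)$ for $x\ge0$. For large $C_1$, the process $\phi(\Lambda_t)$ has drift at least $D^2$, while $0\le\phi\le CJ$ on $[-J,J]$. The conditional expected time remaining until $\tau'$ is thus at most $CJ/L$, from any stopping time. Iterating Markov's inequality gives probability at most $e^{-cJ}$ that $\tau'=\tau+L^{-0.8}$.

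During the window, the drift moves $Z$ by $O(L^{-0.3})$. So $|Z_{\tau'}-z_0|=L^{-1/4}$ has probability at most $e^{-cL^{0.3}}$. Both of these exits are negligible.

*Step 3: proof of (i).* Define $s_\pm$ by $s_\pm(-J)=0$ and
$$s_\pm'(\ell)=\exp\Big(\ell-(1+\eta^{-2})\int_{-\infty}^\ell m_q\mp\frac2{\eta^2}\int_{-J}^\ell\omega\Big).$$
By (13), $s_+(\Lambda_t)$ is a supermartingale and $s_-(\Lambda_t)$ is a submartingale on $[\tau,\tau']$. Moreover,
$$s_\pm(\Lambda_\tau)=(1+o(1))e^{-M},\qquad s_\pm(J)=I_q+o(1).$$
Apply optional stopping, multiply by $f(v)$ and take expectations. Exits other than through $\pm J$ contribute $o(p)$. This proves (i).

*Step 4: proof of (ii).* It suffices to show that $|Z_{t_*}|\le2\sqrt L$, since Lemma 5.3 then gives $|\widehat Y|\le Ca/\sqrt L$. This bound is immediate if $\tau>t_*$ or $\tau\le t_*\le\tau'$.

In the remaining case, $\tau'<t_*$ and $\Lambda_{\tau'}=-J$. Then
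$$N(Z_{\tau'})=N(z_0)+M-J+o(1)\le L-J/2.$$
Let $\Xi'$ be the OU process started from $Z_{\tau'}$ and driven by $B$. Its generator applied to $e^{N/2}$ is bounded above. Hence $N(\Xi')$ reaches $L-2M$ before $t_*$ with conditional probability at most
$$(e^{L/2-J/4}+CL)\,e^{-L/2+M}\le e^{-J/5}.$$
If it does not, then (4) gives $\ell(t,\Xi'_t)\le-M$ up to $t_*$. The last paragraph of the proof of Lemma 5.2 now keeps $Z$ within $e^{-M/2}$ of $\Xi'$. The grid point preceding $\tau'$ also satisfies (8), by (12).

*Step 5: proof of (iii).* On $\mathcal E$, put
$$v_1=Z_{\tau'}/\lambda_{\tau'},\qquad Q_t=Z_t-\lambda_tv_1,\qquad T=\sqrt{\log L}.$$
Then $|v_1-v|=o(|v|)$ and $N(Z_{\tau'})\ge L+3J/4$. Stop at time $\tau'+T$, or earlier if $|Q_t|=L^{0.04}$ or $N(Z_t)=L+J/2$.

Use the far posterior at $(\tau',Z_{\tau'})$ as a trial law in (5). Until the stopping time, this gives
$$U(t,Z_t)\le12e^TM+|Q_t|^2\le2L^{0.08}.$$
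Hence $\ell(t,Z_t)\ge J/3$ by (4). The conditions for (7) hold, and with (6) and Lemma 5.1(a) we obtain
$$|\vartheta_t-\lambda_tv_1|\le C\Big(e^{T/2}\sqrt M+\sup_{[\tau',t]}|Q|\Big).$$
Step 1 gives the same bound for the grid point preceding $\tau'$. Now
$$dQ_t=\Big(\kappa(\vartheta_t-\lambda_tv_1)-\frac{\eta^2}2Q_t\Big)dt+\eta\,dB_t.$$
Outside a negligible event, $\sup_{[\tau',\tau'+T]}|B-B_{\tau'}|\le L^{0.02}$. Gronwall's inequality then gives $|Q|\le e^{CT}L^{0.02}<L^{0.04}$.

Until the stopping time we also have $|\vartheta_t-Z_t|\le CL^{0.04}$, so $N(Z_t)$ has drift at least $|Z_t|^2/4$. Therefore $e^{-N(Z_t)/(2\eta^2)}$ is a supermartingale. The level $L+J/2$ is reached with conditional probability at most $e^{-J/(8\eta^2)}$.

Outside a negligible event, then, we stop at $\tau'+T$. Lemma 5.3 at that time yields
$$|\widehat Y-v_1|\le\frac{L^{0.04}+C\sqrt L\,e^{-T/2}}{\lambda_{\tau'}}=o(|v_1|).\qquad∎$$

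### 5.5 Proof of Theorem 4.3 for $\eta>0$

We may assume that $0\le g\le1$ and that $g$ is constant outside a ball. Indeed, cutting a general $g$ off at radius $R$ leaves a remainder dominated by a multiple of such a function, whose expectation at $X/a$ is $O(R^{-\alpha}p)$. We then let $R\to\infty$. These functions satisfy $|g(x)-g(y)|\le C_g|x-y|/|x|$. Say $g$ vanishes on $\{|x|\le2\epsilon\}$.

As a reference, take the squared loss, the same $\eta$, and $\Delta=0$. The laws of $\lambda_tX+\varepsilon$ solve the Fokker–Planck equation of this sampler. Its drift is smooth and has linear growth. For such coefficients, every weakly continuous probability solution is the marginal flow of the SDE (Bogachev et al., 2021, together with pathwise uniqueness).

Start the reference so early that $\mathcal N(0,I)$ is within total variation $p^2$ of the law of $\lambda_{t_0}X+\varepsilon$. Its output $\widehat Y^\circ$ is then within total variation $p^2$ of $X+\varepsilon/\lambda_{\bar t}$. Hence
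$$\mathbb Eg(\widehat Y^\circ/a)=\mathbb Eg(X/a)+o(p),\qquad\mathbb P(|\widehat Y^\circ|>\epsilon a/2)=O(p).$$

Proposition 5.4(iii) gives $\mathbb P(\mathcal E,|v|>\epsilon a)=O(p)$ for the reference. Part (i) transfers this bound to the given sampler. For either sampler, parts (ii) and (iii) now show that
$$\mathbb Eg(\widehat Y/a)=\mathbb E[g(v/a);\mathcal E]+o(p).$$
The expectation on the right of (i) is the same for both samplers. Therefore
$$\mathbb Eg(\widehat Y/a)=(I_1/I_q)\,\mathbb Eg(X/a)+o(p).$$
Finally, sandwich $\mathbf 1\{|x|>1\}$ between Lipschitz functions and use regular variation. ∎

### 5.6 Proof of Theorem 4.3 for $\eta=0$

Here $\Xi\equiv\xi\sim\mathcal N(0,I)$. Fix a large $A$, and define $t_\circ$ by $\lambda_{t_\circ}=A\sqrt L/a$. By Lemma 5.3, $g(\widehat Y/a)=0$ whenever $\zeta=\infty$ and $|Z_{t_\circ}|\le2\sqrt L$. Put
$$W(z)=L\int_{t_e}^{t_\circ}e^{\ell(t,z)}dt.$$
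We show that large values of $W(\xi)$ are rare, and that bounded values produce no extreme sample.

*Step 1: for $R\ge1$, $\ \mathbb P(W(\xi)>R,\ N(\xi)\le L+M)\le C_A\,p/R$.*

Let $\mathcal S=\{z:R<W(z)\le2R,\ N(z)\le L+M\}$. A Gaussian change of measure gives
$$R\,\mathbb P(\xi\in\mathcal S)\le\mathbb E[W(\xi);\xi\in\mathcal S]=L\int_{\rm far}\mathbb E\int_{t_e}^{t_\circ}\mathbf 1\{\lambda_tx+\varepsilon\in\mathcal S\}\,dt\ \mu(dx).$$
The event $|\varepsilon|>L^{0.1}$ contributes $o(p)$, so assume $|\varepsilon|\le L^{0.1}$. By (4), $W(z)\ge1$ forces $N(z)\ge L-M$. Hence only points with $|x|>a/A$ contribute.

Suppose $W(z)\ge1$ and $N(z)\le L+M$. The gradient of $\log W$ is an average of $z-\nabla_zU(t,z)$ with weights proportional to $e^{\ell(t,z)}$. By (4) and (6), it equals $z+O(\sqrt M)$, since times with $\ell<-M$ contribute $o(1)$.

The path $z(t)=\lambda_tx+\varepsilon$ has velocity $(z-\varepsilon)/2$, and it satisfies $N\le L+M$ on an interval of times. On that interval, $\log W(z(t))$ has derivative at least $L/4$ whenever it is nonnegative. The path therefore spends time at most $3/L$ in $\mathcal S$. Thus $R\,\mathbb P(\xi\in\mathcal S)\le3\bar F(a/A)+o(p)$, uniformly in $R$. Summing over dyadic levels proves the claim.

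*Step 2: for fixed $R$ and large $a$, if $\zeta=\infty$ and $W(\xi)\le R$, then $|Z_{t_\circ}-\xi|\le L^{-1/2}$.*

First, $\ell(t,\xi)\le-0.4\log L$ throughout $[t_e,t_\circ]$. Otherwise (9) would keep $\ell$ above $-0.4\log L-1$ for a time $L^{-0.51}$, forcing $W(\xi)\ge L^{0.09}/e>R$.

While $|Z-\xi|\le L^{-1/2}$, (9) gives $\ell(\underline t,Z_{\underline t})\le\max\{\ell(t,\xi),-M\}+C$ for $\underline t\ge t_e$. If the left side is at most $-M$, use (8). Otherwise use (6), (7) and Lemma 5.1(c) with $D=2\sqrt L$. In both cases
$$|\vartheta_t|\le o(1)\sqrt L\,e^{\ell(t,\xi)}+C\sqrt L\,e^{-M}.$$
Together with Lemma 5.2, integration gives
$$|Z_t-\xi|\le p^c+o(1)\,R\,L^{-1/2}+CL^{3/2}e^{-M}=o(L^{-1/2}),$$
so the bound persists.

The two steps give $|\mathbb Eg(\widehat Y/a)|\le\|g\|_\infty C_Ap/R+o(p)$ for every $R$. Letting $R\to\infty$ completes the proof. ∎

### 5.7 Proofs of the remaining results

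*Corollary 4.5.* The uniformity in Theorem 4.3 gives tightness, and it passes the expansion to every weak limit. Sandwiching $\mathbf 1\{\varphi>1\}$ gives $\nu(\varphi>a)\sim c\,\mu(\varphi>a)$. Both tails are regularly varying with index $-\alpha$. Inversion gives the two VaR statements. Karamata's theorem gives $\mathrm{CVaR}\sim\frac\alpha{\alpha-1}\mathrm{VaR}$ under both laws. ∎

*Proposition 4.6.* In the time $u=\lambda^2$, the process $Y=\lambda Z$ solves $dY=\hat x\,du+dB$ with $Y_0=0$, for a Brownian motion $B$. The output is $\lim_{u\to\infty}Y_u/u$. The posterior log-odds $\ell_u=\log r+Y_u-u/2$ satisfy
$$d\ell=(\hat x-\tfrac12)\,du+dB,$$
and the drift is odd in $\ell$.

Let $\ell<0$ and $\delta>0$. The first-order condition for (1) is $\psi(\sqrt u\,\hat x)=e^\ell\psi(\sqrt u\,(1-\hat x))$. Concavity of $\psi$ and the bound $\psi\le\delta$ give
$$0\le\hat x\le\min\{\varsigma(\ell),\ \delta e^\ell/\sqrt u\}.\tag{14}$$
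For $\delta=0$ we have $\hat x=0$, so (14) holds as well.

By (14), symmetry and Itô's formula, $e^{u/8}/\cosh(\ell_u/2)$ is a supermartingale. Hence $|\ell_u|\to\infty$, and the output is $1$ or $0$ according to the sign of the limit. Let $\sigma$ be the hitting time of $0$, and let $\chi=\mathbb P(\sigma<\infty)$. Symmetry and uniqueness in law give $\hat p=\chi/2$.

Apply Itô's formula to $e^\ell$ and to $\varsigma(\ell)$, stopped at $\sigma$:
$$\chi=r+\mathbb E\int_0^\sigma e^\ell\hat x\,du,\qquad\frac\chi2=p+\mathbb E\int_0^\sigma\varsigma(1-\varsigma)(\hat x-\varsigma)\,du .$$
The first identity gives $\hat p\ge r/2$, with equality for $\delta=0$. The second gives $\hat p<p$, because $\hat x\le\varsigma$ with strict inequality for $u>4\delta^2$.

Before $\sigma$, the drift of $e^{2\ell}$ is $(1+2\hat x)e^{2\ell}$, which lies between $e^{2\ell}$ and $2e^{2\ell}$. With $u_0=\frac14\log(1/r)$, it follows that
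$$\mathbb E\int_0^\sigma e^{2\ell}du\le\chi,\qquad\mathbb E\int_0^{\sigma\wedge u_0}e^{2\ell}du\le r^2e^{2u_0}=r^{3/2}.$$
Split the first identity at $u_0$ and use (14). This gives $\chi\le r+r^{3/2}+\delta\chi/\sqrt{u_0}$, which is the stated upper bound. ∎

*Corollary 4.7.* By Proposition 4.6, choose $\bar p<1/2$ such that $\hat p\le\frac23p$ for all $p\le\bar p$. For $\beta,\gamma\in(0,1)$, put $b=\bar p(1-\beta)/2$ and define
$$\mathbb P(y_n=1\mid\text{past})=\min\{b+\beta h_{n-1},\bar p\},\qquad h_n=(1-\gamma)h_{n-1}+\gamma y_n.$$
The state update is a contraction in $h$. The chain $(h_n)$ is Feller on $[0,1]$, so it has a stationary version. The one-step claim follows from $p/2\le\hat p<p$.

The map $h\mapsto\mathbb E[h_n\mid h_{n-1}=h]$ fixes $\bar p/2$ and has Lipschitz constant $1-\gamma(1-\beta)$. The conditional variance is at most $\gamma^2/4$. In stationarity, therefore,
$$\mathbb E(h_n-\bar p/2)^2\le\frac\gamma{4(1-\beta)}.$$
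For small $\gamma$, the true frequency $\mathbb Ey_n=\mathbb Eh_n$ is at least $\bar p/4$.

Along a generated rollout, $\mathbb Ey_n\le\frac23(b+\beta\,\mathbb Eh_{n-1})$. Substituting this into the state recursion gives $\limsup\mathbb Eh_n\le2b$, and then $\limsup\mathbb Ey_n\le2b$. The ratio of the two frequencies is at most $4(1-\beta)$, which is below $\epsilon$ for $\beta$ close to one. ∎

## 6 Conclusion

The training loss of a diffusion forecaster determines which law it learns. With the Huber loss, a perfectly trained DDPM produces asymptotically half of the extreme events, and a perfectly trained DDIM produces a vanishing share. With the squared loss and any positive sampler noise, polylogarithmically many steps reproduce heavy tails with vanishing relative error.

These results concern the population-optimal denoiser, and the bounds of Proposition 4.6 approach the factor $1/2$ only logarithmically when $\delta>0$. LOBGrad's nominal 90% return intervals cover 84.4% of outcomes, which is an error in the predicted direction. That model clips its data and uses a fixed schedule, however, so our theorems do not establish the cause. Natural next questions are the tail ratio for coarse schedules and for light-tailed targets.

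## References

- M. H. Ashiq, S. Arora, A. N. Harish, I. Kharbanda, H. Y. Tseng and G. G. Chrysos (2026). Why DDIM hallucinates more than DDPM: a theoretical analysis of reverse dynamics. arXiv:2605.06831.
- A. Banerjee, X. Guo and H. Wang (2005). On the optimality of conditional expectation as a Bregman predictor. *IEEE Trans. Inf. Theory* 51.
- N. H. Bingham, C. M. Goldie and J. L. Teugels (1987). *Regular Variation*. Cambridge University Press.
- G. Biroli, T. Bonnaire, V. de Bortoli and M. Mézard (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
- V. I. Bogachev, M. Röckner and S. V. Shaposhnikov (2021). On the Ambrosio–Figalli–Trevisan superposition principle for probability solutions to Fokker–Planck–Kolmogorov equations. *J. Dyn. Differ. Equ.* 33.
- J. Chen, F. Liu, M. Xu and L. Yang (2026). Probabilistic limit order book forecasting with conditional diffusion models. arXiv:2610.25495.
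- N. Chen et al. (2021). WaveGrad: estimating gradients for waveform generation. *ICLR*.
- S. Chen et al. (2023). Sampling is as easy as learning the score. *ICLR*.
- H. Cherkaoui, H. Halconruy and A. Ocello (2026). Radial tail repair: post-training correction for diffusion and flow models. arXiv:2610.16851.
- R. Cont (2001). Empirical properties of asset returns: stylized facts and statistical issues. *Quantitative Finance* 1.
- R. Eldan (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA* 23.
- I. Hammani and C. Boyer (2026). From global to tail convergence: dynamics of α-stable score-based generative models. arXiv:2610.19773.
- S. Hardiman, N. Bercot and J.-P. Bouchaud (2013). Critical reflexivity in financial markets: a Hawkes process analysis. *Eur. Phys. J. B* 86.
- J. Ho, A. Jain and P. Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
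- P. J. Huber (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35.
- S. Karlin and H. M. Taylor (1981). *A Second Course in Stochastic Processes*. Academic Press.
- A. Khrapov, V. Popov, T. Sadekova, A. Yermekova and M. Kudinov (2024). Improving diffusion models's data-corruption resistance using scheduled pseudo-Huber loss. arXiv:2403.16728.
- L. Li and Y. Dong (2026). Robust diffusion models via divergence-induced weighted denoising. arXiv:2606.22521.
- A. Montanari (2023). Sampling, diffusions, and stochastic localization. arXiv:2305.10690.
- M. Moradi and K. Paynabar (2025). RDDPM: robust denoising diffusion probabilistic model for unsupervised anomaly segmentation. arXiv:2508.02903.
- K. Pandey et al. (2024). Heavy-tailed diffusion models. arXiv:2410.14171.
- K. Rasul, C. Seward, I. Schuster and R. Vollgraf (2021). Autoregressive denoising diffusion models for multivariate probabilistic time series forecasting. *ICML*.
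- C. Saharia et al. (2022). Palette: image-to-image diffusion models. *SIGGRAPH*.
- J. Song, C. Meng and S. Ermon (2021). Denoising diffusion implicit models. *ICLR*.
- Y. Yu and L. Yu (2026). Diffusion models with heavy-tailed targets: score estimation and sampling guarantees. arXiv:2601.06715.
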